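# The Hard Margin SVM Can Follow Any Learning Curve on Separable Data in Hilbert Space, up to an $o(\sqrt n)$ Shift in Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every sequence $(a_n)$ in $[0,1]$ we construct a distribution with compact support in $\ell^2$ whose two equally likely classes are separated by a hyperplane, with zero margin. The hard margin support vector machine (SVM) trained on $n$ i.i.d. examples has, almost surely, accuracy and area under the ROC curve $a_{\nu_n}+o(1)$. Here $\nu_n$ is a random index with $\nu_n-n=o(\sqrt n)$ in probability.

In particular, on separable data in infinite dimension the accuracy of the SVM can tend to zero. With a Poisson sample size, the expected learning curve of any learning rule is asymptotically that of the SVM on some such distribution. We also give a separable distribution on which the leave-one-out remedy for anti-learning has accuracy tending to zero.

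## 1 Introduction

A classifier *anti-learns* if it fits its training set but is systematically worse than guessing on new examples. Kowalczyk [1] observed this in microarray data and proved it for kernel machines on the outcomes of a win-loss game. The learning curves of that game start near zero and rise as the sample grows. Accordingly, [1] describes anti-learning as a small sample phenomenon, and proposes to reverse the classifier whenever its cross-validated performance is below chance.

This raises a general question: which learning curves can the SVM have when a perfect linear classifier exists? We show that in infinite dimension, and without a positive margin, it can asymptotically have any curve, up to a random shift of $o(\sqrt n)$ in the sample size (Theorem 1). One distribution serves for all $n$.

Section 3 gives three consequences.

- Every curve with increments $O(n^{-1/2})$ is attained asymptotically, in probability, with no shift. Anti-learning can therefore be permanent, or recur forever.
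- With Poisson sample sizes, the asymptotic expected learning curves of the SVM are exactly those of arbitrary learning rules.
- The leave-one-out reverser of [1] can make the wrong decision at every sufficiently large sample size.

The proof uses rare examples to impose linear inequalities on the weight vector. These make the SVM count most of the other examples and look the count up in a table.

**Links to related research.** Perfect anti-learning on finite symmetric datasets was analysed in [2], and the i.i.d. theorem of [1] covers samples that are small relative to the number of modes. The survey [3] asks how badly learning curves can behave. Empirical risk minimizers can deteriorate at any prescribed sample size [4], and any rule can learn arbitrarily slowly [5, Ch. 7]. Convex surrogate losses can give error near one on non-separable data [6]. Closest to our aim is [7], which prescribes the rises and falls of a regression risk as the *dimension* grows. We prescribe the values of a classification curve as the *sample* grows.

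Leave-one-out estimates are known to fail for specially designed unstable rules [8], and anti-cross-validation appears in [9]. Polytopes were encoded in SVM training sets in [10]. Lemma 1 below combines the folding idea of [11,12] with a square-root size look-up table of the kind used for neural network memorization [13].

## 2 Learning Curves of a Programmed Win-Loss Game

A *separable problem* is a distribution of $(x,y)\in\ell^2\times\{\pm1\}$ with compact support and $\Pr[y=1]=1/2$, such that $y\,w^*\cdot x>0$ almost surely for some $w^*\in\ell^2$. We write $z=yx$.

**Classifier.** The SVM trained on the first $n$ examples of an i.i.d. sequence is $f_n(x)=w\cdot x+b$, where $(w,b)$ minimizes $\|w\|$ subject to
$$w\cdot z_i+y_ib\ge1,\qquad i=1,\dots,n.$$
If only one label occurs, $f_n$ is that label.

**Performance metrics.** For independent examples $x^+,x^-$ from the two classes,
$$ACC(f)=\Pr[yf(x)>0],\qquad AROC(f)=\Pr[f(x^+)>f(x^-)]+\tfrac12\Pr[f(x^+)=f(x^-)].$$

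### 2.1 A Look-up Polytope

We use the standard fact that a unique minimizer $v^*$ of an affine function $F$ on a polytope is *sharp*: $F(v)-F(v^*)\ge c\|v-v^*\|$ on the polytope, for some $c>0$.

**Lemma 1.** *Let $L\ge2$ be a power of two and $T:\{0,\dots,L^2-1\}\to[0,1]$. There is a polytope $Q$, given by $O(L)$ inequalities in $O(L)$ coordinates $v_0,v_1,\dots$, with the following property. For every integer $0\le k<L^2$, the function $v_0-kv_1$ has a unique minimizer $v^k$ on $Q$, and*
$$(v^k_1,v^k_2,v^k_3)=(k,T(k),1).$$

*Proof.* Write $L^2=2^K$ and $\kappa_i=2^{K-i}$. Start with the polytope
$$0\le d_0\le 2^K,\qquad d_i\ge|d_{i-1}-\kappa_i|\quad(1\le i\le K),\qquad d_K\le1,$$
and the affine functions
$$v_1=d_0,\qquad 2v_0=d_K+\sum_{i=1}^K(2\kappa_id_{i-1}-\kappa_i^2).$$

Let $J$ interpolate $t^2$ linearly between integers. It is even, strictly increasing on $[0,\infty)$, and equal to $t$ on $[0,1]$. For integer $\kappa$ it satisfies $J(t)-J(t-\kappa)=2\kappa t-\kappa^2$. Hence
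$$2(v_0-kv_1)+k^2=J(d_0-k)+\sum_{i=1}^K\big(J(d_i)-J(d_{i-1}-\kappa_i)\big).$$
All terms on the right are nonnegative. They vanish exactly when $d_0=k$ and $d_i=|d_{i-1}-\kappa_i|$ for all $i$. This point is feasible, since it has $d_i\le\kappa_i$, so it is the unique minimizer.

Next, let $\psi$ be any affine function of the current coordinates, and write $\psi_+=\max(\psi,0)$. Append a coordinate $\omega$ with $\omega\ge0$, $\omega\ge\psi$ and a large upper bound, and add a small positive multiple of $\omega$ to $v_0$. By sharpness, for each $k$ the unique new minimizer is the old one together with $\omega=\psi_+$. Thus taking a positive part costs one coordinate and three inequalities.

For integers $t,j$ we have $\mathbf 1[t\ge j]=(t-j+1)_+-(t-j)_+$. So $O(L)$ positive parts give, in turn, the indicators $\chi_j=\mathbf 1[\lfloor k/L\rfloor=j]$, the remainder $k-L\sum_jj\chi_j$, and the indicators $\chi'_i$ of its values. Another $L$ give
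$$T(k)=\sum_{i<L}\Big(\sum_{j<L}T(jL+i)\chi_j+\chi'_i-1\Big)_+ .$$
Call this last affine function of the coordinates $v_2$, and put $v_3=1$. Finally, adjoin $v_0,\dots,v_3$ as coordinates by their defining equations. □

### 2.2 The Dataset

The data are organized in stages $s\ge s_0$, where $s_0$ is a large absolute constant. Each stage has rare examples called *gates*, which encode inequalities, and a rarer *trigger*. The gates have almost no effect until the trigger is drawn. They then switch off the earlier stages and make the SVM consult a table.

Fix arbitrary tables $T_s:\{0,\dots,2^{8s}-1\}\to[0,1]$.

**Random ingredients.** An example is generated from the following independent ingredients.

- A fair sign $y$, and $U,V$ uniform on $[0,1]$.
- For each $m\ge1$, a pair $(\ell_m,c_m)$. The *level* $\ell_m$ is uniform on $I_m=\{2^m,\dots,2^{m+1}-1\}$, and the *cell* $c_m$ is then uniform on $\{1,\dots,2^{10^{\ell_m}}\}$. We put $\ell_0=1$.
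- A *type*. Stage $s$ has one trigger type, of probability $2^{-6s}$, and $s2^{4s}$ equally likely gate types, of total probability $2^{-s/2}$. The remaining probability goes to the *plain* type, which has stage $0$.

Define the integer $\ell(s)$ by $10^{\ell(s)-1}\le2s<10^{\ell(s)}$. At stage $s$, the levels below $\ell(s)$ will have few enough cells to be switched off. The levels above it will have so many that no two examples share a cell.

Relative to $s$, a stage $r$ and its examples are *old* if $r=0$ or $4\ell(r)\le\ell(s)$. They are *recent* if $r<s$ is not old. An example is *counted at $s$* if it is old and none of its levels equals $\ell(s)$. This event depends on $s$ only through $\ell(s)$. Its probability $\pi_s$ satisfies
$$1-\pi_s\le\frac2{\ell(s)}+\sum_{r:\,4\ell(r)>\ell(s)}2^{1-r/2}=O\Big(\frac1{\ln s}\Big).\tag{1}$$

**Coordinates.** We identify $\ell^2$ with the closed span of the following mutually orthogonal objects:

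- a unit vector $e_0$;
- unit *cell vectors* $e[r,\ell',\ell,c]$, for stages $r$, levels $\ell'<\ell$ and cells $c$ of level $\ell$;
- for each $s$, a vector $h_s$ of length $2^{-s}$ and unit vectors $t_s,o_s$;
- for each $s$, a space $E_s$ of dimension $O(2^{4s})$ containing the polytope $Q_s$ of Lemma 1 for $T_s$.

Denote the coordinate vectors of $E_s$ by $u_0,u_1,\dots$. By sharpness, fix $\delta_s\in(0,1]$ such that, for every $k<2^{8s}$,
$$v^k\text{ minimizes }(u_0-ku_1+\zeta)\cdot v\text{ on }Q_s\quad\text{if }\ \|\zeta\|\le\delta_s\big(\max_{Q_s}\|v\|+2^{8s+1}+1\big).\tag{2}$$

**Measurement vectors.** Positive parameters $\gamma_s,H_s,\lambda_s,\varepsilon_s$ will be chosen in Lemma 2. Put $\varepsilon_0=\varepsilon_{s_0-1}=1$ and $\mu_s=\gamma_s^2\delta_s$. An example of stage $r$ is $x=yz$, where
$$z=z^{\rm core}+\xi+\sum_{s:\ \text{counted at }s}\gamma_s\sigma_s^2\phi_s,\tag{3}$$
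$$\xi=\varepsilon_r\sum_{m\ge1}2^{-m}e[r,\ell_{m-1},\ell_m,c_m],\qquad \phi_s=u_1+\delta_sV^s(u_2-Uu_3)\in E_s .$$
Here $\sigma_s=\|\xi_s\|$, where $\xi_s$ consists of the terms of $\xi$ with $\ell_m>\ell(s)$. The core depends only on the type and is defined below.

Suppose $\ell(s)\in I_m$. Then $\sigma_s$ depends only on $r$ and $\ell_m$, and we write it as $\sigma_s(r,\ell_m)$. Define
$$g_s=\sum 2^{m+1}\varepsilon_r^{-1}\sigma_s(r,\ell')^2\,e[r,\ell',\ell,c],$$
summing over old $r$, $\ell'\in I_m\setminus\{\ell(s)\}$, $\ell\in I_{m+1}$ and all cells $c$. This is a finite sum over levels $\ell(s)<\ell<4\ell(s)$, and
$$g_s\cdot\xi=g_s\cdot\xi_s=\begin{cases}\sigma_s^2,&\text{if the example is counted at }s,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

**Gates and triggers.** The separating vector will be
$$w^*=e_0+\sum_s\big(2^{-s}t_s+2^{s-2}\lambda_s^2h_s\big).$$
Stage $s$ encodes the following conditions on a weight vector $w$.

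- **(C1)** $w$ is orthogonal to $e_0$, to $h_r,t_r$ for old $r\ge s_0$, to $E_r,o_r$ for $s_0\le r<s$, and to every $e[r,\ell',\ell,c]$ with $r<s$ and $\ell<\ell(s)$.
- **(C2)** $w$ agrees with $H_sw^*$ on $h_r,t_r$ for recent $r$.
- **(C3)** The $E_s$-component of $w$ is $\gamma_s(u_0+\delta_sv)$ with $v\in Q_s$.
- **(C4)** $w\cdot o_s=\sqrt{\mu_s}\,w\cdot g_s$.

These amount to $O(2^{4s})$ inequalities $p_j\cdot w+q_j\ge0$, with $p_j$ orthogonal to $h_s,t_s$. Pad the list to length $s2^{4s}$ with at least one trivial inequality, $p_j=0$ and $q_j=0$. The cores are
$$e_0\ \ \text{(plain)},\qquad h_s+\lambda_s^3(q_jh_s+p_j)\ \ \text{(gate }j),\qquad \lambda_s^2t_s-2h_s\ \ \text{(trigger)}.$$

We require $\gamma_s,\varepsilon_s\le\varepsilon_{s-1}/2$ and, for all $j$,
$$\lambda_s\le2^{-s},\qquad\lambda_s^3|q_j|\le\tfrac12,\qquad\lambda_s\|p_j\|<2^{-s-4},\qquad\lambda_s^3\|q_jh_s+p_j\|\le\varepsilon_{s-1}.\tag{5}$$

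**Separability and compactness.** We have $\|w^*\|\le2$, $w^*\cdot t_s=2^{-s}$ and $w^*\cdot h_s=2^{-s-2}\lambda_s^2$. By (5), every core of stage $s$ satisfies
$$w\cdot z^{\rm core}>0\quad\text{whenever }\|w\|\le2\text{ and }w\text{ agrees with }w^*\text{ on }h_s,t_s.\tag{6}$$
Also $w^*\cdot e_0=1$, and the other terms of (3) are orthogonal to $w^*$. Hence $w^*\cdot z>0$ always.

The cores form a sequence tending to zero. The other summands of $z$ range over relatively compact sets with summable radii. So the support is compact, and we have a separable problem.

### 2.3 Scores of Unseen Examples

A training set of size $n<2^{8s}$ and a test example form an *$s$-regular pair* if:

1. the training set contains every gate of stage $s$ with both labels, a trigger of stage $s$, and no later trigger;
2. no two of the $n+1$ examples share a pair $(\ell_m,c_m)$ with $\ell_m>\ell(s)$;
3. the test example is counted at $s$.

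Let $k$ be the number of training examples counted at $s$. Using the ingredients of the test example, define $\Delta$ by
$$yf_n(x)=\mu_s\delta_s\sigma_s^2\,\big(V^s(T_s(k)-U)+\Delta\big).\tag{7}$$

**Lemma 2.** *The parameters can be chosen so that, for every $s\ge s_0$ and $n<2^{8s}$,*
$$\Pr\big[\text{the pair is }s\text{-regular and }|\Delta|>s^{-2s}\big]\le2^{-20s}.$$

*Proof.* Suppose the earlier stages are complete. We choose $\gamma_s,H_s,\lambda_s,\varepsilon_s$ in this order, and mostly drop the subscript $s$.

Obtain $\bar z$ from $z$ by three changes. Delete the terms of the sum in (3) with index above $s$. Delete $\xi$ if the example has stage at least $s$. Replace the core of a gate of stage $r>s$ by $h_r$. For examples in a regular pair, $\bar z$ does not depend on $\varepsilon_s$ or on later parameters, and
$$\|z-\bar z\|\le4\varepsilon_s.\tag{8}$$

In each of four steps we fix a regular pair and prove a claim for all sufficiently small values of one parameter (large values in Step 2). The law of the ingredients does not depend on the parameters, and there are finitely many $n$. By continuity of probability, a single admissible value therefore makes the claim hold outside an event of probability at most $2^{-20s}/4$, for each $n$.

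*Step 1: the table is read ($\gamma$ small).* Minimize $\|w\|$ subject to (C1)–(C4) and to $w\cdot\bar z_i\ge1$ for the old training examples and the later gates. The later gates only fix their own coordinates $h_r$. Condition (C2) only adds a constant to $\|w\|^2$.

By (C1), $w$ annihilates every old core. This uses the fact that, for old $r$, the vector $g_r$ involves only levels below $4\ell(r)\le\ell(s)$. Writing $w_c$ for the cell part of $w$, it remains to minimize
$$\tfrac12\|w_c\|^2+\tfrac\mu2(g\cdot w_c)^2+\mu\big(v_0+\tfrac\delta2\|v\|^2\big),\qquad v\in Q.\tag{9}$$
Let $\xi^i,\sigma_i,\phi_i$ be the values of $\xi_s,\sigma_s,\phi_s$ for the $i$th counted training example. Its constraint is
$$w_c\cdot\xi^i+\mu\sigma_i^2\,\phi_i\cdot v\ge1.\tag{10}$$

An old example that is not counted constrains $w_c$ only through the terms of its $\xi$ with level at least $\ell(s)$. These vectors are nonzero and have nonnegative coordinates, so their constraints are feasible. Let $w_0$ be the minimum norm solution of these constraints alone. By (4) and regularity, these vectors, and hence $w_0$, are orthogonal to $g$, to every $\xi^i$ and to the $\xi_s$ of the test example. The $\xi^i$ and the test $\xi_s$ are also mutually orthogonal.

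Consider the linear system
$$\alpha_i=1+\mu\sigma_i^2(X-\phi_i\cdot v^k),\qquad(1+\mu\|g\|^2)X=\sum_{i=1}^k\alpha_i .$$
It is nonsingular at $\mu=0$. So for small $\mu$ it has a solution with $\alpha_i=1+O(\mu)>0$ and $X=k+O(\mu)$. Put
$$v=v^k,\qquad w_c=w_0+\sum_{i=1}^k\alpha_i\sigma_i^{-2}\xi^i-\mu Xg .$$
By (4), $g\cdot w_c=X$ and every constraint (10) is tight. Give these constraints the multipliers $\alpha_i\sigma_i^{-2}$, and keep the multipliers of $w_0$. The Lagrangian is then stationary in $w_c$. Its gradient in $v$ is
$$\mu\Big(u_0+\delta v^k-\sum_i\alpha_i\phi_i\Big).$$
Since $\|\phi_i-u_1\|\le2\delta$, property (2) shows that for small $\mu$ the point $v^k$ minimizes the inner product with this gradient over $Q$. Hence $(w_c,v)$ is optimal.

Call the resulting weight vector $w^\circ$. On the test example,
$$w^\circ\cdot\bar z=-\mu X\sigma^2+\mu\sigma^2\big(k+\delta V^s(T(k)-U)\big)=\mu\delta\sigma^2\Big(V^s(T(k)-U)+\frac{k-X}\delta\Big).\tag{11}$$
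For small $\gamma$ we have $|k-X|/\delta\le s^{-2s}/2$.

*Step 2: recent stages are inactive ($H$ large).* The vector $w^\circ$ depends on $H$ only through (C2), and (11) does not depend on $H$. For a recent example, $w^\circ\cdot\bar z$ is affine in $H$, with positive slope by (6). So for large $H$ its constraint holds too. Then $w^\circ$ is the minimum norm vector satisfying (C1)–(C4) and $w\cdot\bar z_i\ge1$ for *all* training examples not of stage $s$.

*Step 3: the trigger enforces the gates ($\lambda$ small).* We claim that the SVM trained on the vectors $\bar z_i$ is
$$\bar w=w^\circ+4^sh+3\lambda^{-2}t,\qquad b=0.\tag{12}$$
This pair is feasible, because $\bar w\cdot h=1$.

Let $(w,b)$ be any feasible pair. Let $\tilde w$ be the part of $w$ orthogonal to $h,t$, and put
$$\theta=w\cdot h-1,\qquad\rho=\max_j(-p_j\cdot\tilde w-q_j)\ge0 .$$
Let $\Lambda$ be the sum of a set of Lagrange multipliers for the problem in Step 2, with objective $\frac12\|w\|^2$. That problem does not involve $\lambda$. Complementary slackness gives
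$$\tfrac12\|\tilde w\|^2-\tfrac12\|w^\circ\|^2\ge\tfrac12\|\tilde w-w^\circ\|^2-\Lambda(|b|+\rho).$$

The trivial gate occurs with both labels, so $\theta\ge|b|$. The other gates and (5) give $2\theta\ge\lambda^3\rho$. The trigger gives $\lambda^2w\cdot t\ge3+2\theta-|b|\ge3+\theta$. Therefore
$$\tfrac12(w\cdot t)^2-\tfrac12(\bar w\cdot t)^2\ge3\theta\lambda^{-4}\ge\lambda^{-1}(|b|+\rho).$$
Moreover, the $h$-component of $w$ is at least as long as that of $\bar w$. Adding these inequalities proves (12) as soon as $\lambda^{-1}>\Lambda$.

*Step 4: the true sample ($\varepsilon$ small).* Let $(w',b')$ be the SVM for the vectors $z_i$. Put $R=\|\bar w\|$ and $\eta=8R\varepsilon$, and assume $\eta<1/2$.

By (8), $(\bar w/(1-\eta),0)$ is feasible for the true sample. So $\|w'\|\le R/(1-\eta)\le2R$. In turn, $(w',b')/(1-\eta)$ is feasible for the $\bar z_i$. As $\bar w$ is the minimum norm point of a convex set,
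$$\Big\|\frac{w'}{1-\eta}-\bar w\Big\|^2\le R^2\big((1-\eta)^{-4}-1\big).$$
The trivial gate, with its two labels, gives $|b'|\le\|w'-\bar w\|+\eta$.

Thus $yf_n(x)\to\bar w\cdot\bar z=w^\circ\cdot\bar z$ as $\varepsilon\to0$, uniformly over all admissible later parameters. For small $\varepsilon$ the difference is at most $\mu\delta\sigma^2s^{-2s}/2$. Together with (11), this proves the lemma. □

### 2.4 IID Learning Curve Theorem

**Theorem 1.** *For every sequence $(a_n)_{n\ge0}$ in $[0,1]$ there are a separable problem in $\ell^2$ and random indices $\nu_n$, determined by the first $n$ examples, such that*
$$\nu_n-n=O_P\big(\sqrt{n/\ln\ln n}\,\big)$$
*and, almost surely,*
$$ACC(f_n)-a_{\nu_n}\to0,\qquad AROC(f_n)-a_{\nu_n}\to0 .$$

Here $O_P$ means that the ratio is bounded in probability.

*Remark 1.* The same proof applies to the homogeneous SVM, in which $b$ is fixed at zero.

*Proof.* We first allow arbitrary tables. By the Borel–Cantelli lemma, almost surely the following hold for all large $s$.

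- The first trigger of stage $s$ arrives between times $2^{5s}$ and $2^{7s}$. The failure probability is at most $2^{-s}+e^{-2^s}$.
- Every gate of stage $s$ occurs with both labels by time $2^{5s}$. The failure probability is at most $s2^{4s+1}\exp(-2^{s/2}/(2s))$.
- No two of the first $2^{8s}$ examples share a cell of a level above $\ell(s)$. A given two do so with probability at most $2^{1-20s}$.

Let $s=s_n$ be the largest stage whose trigger occurs among the first $n$ examples, and let $k_n$ be the number of these examples counted at $s$. Almost surely $s_n\to\infty$ and, for large $n$,
$$2^{5s}\le n<2^{7(s+1)}<2^{8s}.\tag{13}$$
By (1) and the collision bound, a fresh example then completes an $s$-regular pair with conditional probability $1-o(1)$.

Given the training set, consider the conditional probability of the event in Lemma 2. By Markov's inequality it exceeds $2^{-s}$ with probability at most $2^{-19s}$. This is summable over $s$ and $n<2^{8s}$. So, almost surely, a fresh example satisfies (7) with $|\Delta|\le s^{-2s}$, with conditional probability $1-o(1)$.

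Write $T=T_{s_n}(k_n)$ and $G=\sigma_s^2V^s$. With probability $1-O(1/s)$ we also have $V\ge1/s$ and $|T-U|\ge1/s$. Then
$$\frac{yf_n(x)}{\mu_s\delta_sG}\ \text{ has the sign of }T-U\text{ and modulus in }\Big[\frac1{2s},\frac32\Big].\tag{14}$$
Since $U$ is uniform, $ACC(f_n)=T+o(1)$.

Now take independent positive and negative examples, with values $G$ and $G'$. The density of $-\ln V$ is at most one, so
$$\Pr\big[(3s)^{-1}\le G/G'\le3s\big]\le2\ln(3s)/s .$$
Outside this event, (14) shows that $f_n(x^+)-f_n(x^-)$ has the sign of $T-U$ for the example with the larger $G$. The choice of that example is independent of both values of $U$. Thus, almost surely,
$$ACC(f_n)-T_{s_n}(k_n)\to0,\qquad AROC(f_n)-T_{s_n}(k_n)\to0.\tag{15}$$

Finally, take $T_s(k)=a_{\lfloor k/\pi_s\rfloor}$ and $\nu_n=\lfloor k_n/\pi_{s_n}\rfloor$, with $\nu_n=0$ before the first trigger. For a given $n$, the stages satisfying (13) have at most two values of $\ell(s)$. For each value, the number of counted examples is binomial with mean $n\pi_s$. By (1) its variance is $O(n/\ln\ln n)$. Chebyshev's inequality gives the bound on $\nu_n-n$. □

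## 3 Examples of Prescribed Learning Curves

**Permanent and recurrent anti-learning.** For slowly varying sequences the shift has no effect, so Theorem 1 immediately gives the following.

**Corollary 1.** *Let $(a_n)$ be a sequence in $[0,1]$ with $a_{n+1}-a_n=o\big(\sqrt{\ln\ln n/n}\,\big)$, for instance one with increments $O(n^{-1/2})$. On some separable problem, $ACC(f_n)-a_n$ and $AROC(f_n)-a_n$ tend to zero in probability. For a constant sequence the convergence is almost sure.*

With $a_n=0$, the SVM fits every training set perfectly while its error tends to one. With $a_n=\sin^2\sqrt n$, it alternates forever between nearly perfect learning and nearly perfect anti-learning.

**Poisson sample size.** Let $N_t$ be Poisson with mean $t$, independent of the data. In this model no regularity of the curve is needed.

**Corollary 2.** *Let $a_n$ be the expected accuracy of any learning rule, on any classification problem, after $n$ examples. There is a separable problem on which the SVM satisfies*
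$$\mathbb E\,ACC(f_{N_t})-\mathbb E\,a_{N_t}\to0\qquad(t\to\infty).$$

*Proof.* For large $n$ let $W_n=\lceil\sqrt n\,(\ln\ln n)^{-1/4}\rceil$, and for small $n$ let $W_n=1$. Let $\tilde a_n$ be the average of $a_n,\dots,a_{n+W_n-1}$. Its increments are $O(1/W_n)$, so Corollary 1 applies to $(\tilde a_n)$.

It remains to compare $\mathbb E\,\tilde a_{N_t}$ with $\mathbb E\,a_{N_t}$. Since $W_{N_t}/W_{\lfloor t\rfloor}\to1$ in probability, we may use the window length $W_{\lfloor t\rfloor}$ at a cost of $o(1)$. The total variation distance between $N_t+i$ and $N_t$ is $O(i/\sqrt t)$. This tends to zero uniformly for $i\le W_{\lfloor t\rfloor}$. □

**Cross-validation learners.** Algorithm 1 of [1] computes the empirical AROC $A_n$ of the pooled leave-one-out scores $f^{\setminus i}(x_i)$. It outputs $\hat f_n=\operatorname{sgn}(A_n-\frac12)f_n$.

**Corollary 3.** *There is a separable problem on which, almost surely, $ACC(\hat f_n)\to0$ and $AROC(\hat f_n)\to0$. For the opposite rule $-\hat f_n$, both metrics tend to one.*

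*Proof.* Take $T_s(k)=k\bmod2$. Apply Lemma 2 with example $i$ as the test example and the other $n-1$ as the training set. A union bound over $i\le n<2^{8s}$ gives probability at most $2^{-4s}$, which is summable.

If example $i$ is counted at $s=s_n$, its removal leaves the gates and trigger of stage $s$ in place. So, almost surely for large $n$, every counted example satisfies (7) for its leave-one-out score, with count $k_n-1$ and $|\Delta|\le s^{-2s}$.

Consider the examples that are counted and have $V\ge1/s$ and $1/s\le U\le1-1/s$. By (1), (13) and Hoeffding's inequality, their fraction tends to one almost surely. By (14), their leave-one-out predictions are all correct if $k_n$ is even, and all wrong if $k_n$ is odd. Both labels have limiting frequency $1/2$, so
$$A_n=1-(k_n\bmod2)+o(1).$$
By (15), both metrics of $f_n$ equal $(k_n\bmod2)+o(1)$, and by (14) zero scores have vanishing probability. The algorithm therefore keeps the classifier exactly when it anti-learns. □

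## 4 Discussion

The key step is the cancellation in (11). Counting the examples raises the signed score of each unseen counted example in proportion to $k$. Condition (C4) lowers it by almost the same amount. As in the win-loss game of [1], each training example gains on its own cells at a small expense to the others. What remains is the table entry.

**The large sample limit and VC bounds.** On separable data in $\mathbb R^d$, the expected error of the SVM is at most $(d+1)/(n+1)$. Its error also tends to zero on bounded data with a positive margin [14]; see [15] for sharp bounds in the homogeneous case. Theorem 1 therefore needs both infinite dimension and zero margin. In particular, it does not contradict the finite-dimensional results of [1].

**Kernels and regularization.** Our data have compact support, so the theorem lies within the setting of a continuous positive semidefinite kernel on a compact metric space. That space depends on the prescribed curve. We make no claim for a given kernel on $\mathbb R^d$, such as the Gaussian, or for soft margin machines.

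**Limits of the construction.** The scores are extremely small and the convergence is very slow. The theorem shows what separability cannot guarantee; it is not a model of biological data. We do not know whether the shift $\nu_n-n$ can be removed for arbitrary sequences.

## 5 Conclusions

We have shown that, on separable data in Hilbert space, the hard margin SVM can asymptotically follow any learning curve, up to a shift of $o(\sqrt n)$ in the sample size. In this setting anti-learning need not disappear as the sample grows, and leave-one-out reversal can make it permanent. Any guarantee to the contrary needs an assumption beyond compactness and the existence of a separating hyperplane.
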